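# Complete Minimax Rates for Private Convex Tail-Risk Learning: The Tail Sample Size Suffices in Differentially Private CVaR Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax excess risk of differentially private CVaR learning with convex Lipschitz losses is determined up to universal constants. For $n$ records, tail mass $\tau$, and $G$-Lipschitz losses in $[0,B]$ on a $d$-dimensional domain of diameter $D$, it is

$$
\Theta\left(\min\left\{R,\ \frac{\min\{GD,R\sqrt d\}}{\sqrt{n\tau}}+\frac{\min\{GD\sqrt{d\log(e/\delta)},\,Rd\}}{\varepsilon n\tau}\right\}\right),\qquad R=\min\{B,GD\},
$$

whenever $\varepsilon\le1$ and $0\le\delta\le(n\tau)^{-2}$, including pure DP. The earlier bounds of Mansouri (2026) were separated by $\tau^{-1/2}$ in the statistical term, by an unbounded ratio of scales, and by logarithms. The new upper bound allows unbounded losses, provided that each record's loss varies by at most $B$ across predictors. The method also gives the complete strongly convex rate, and the complete finite-class rate for every $\delta$. Finally, in every norm and for $B\le GD$, private convex CVaR learning from $n$ records is equivalent to ordinary private convex learning from $n\tau$ records, up to logarithms of the accuracy.

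**Asymptotic notation.** The symbols $O,\Theta,\lesssim,\gtrsim,\asymp$ hide universal constants only, and $c,C$ denote such constants. Throughout, $\tau,\varepsilon\in(0,1]$, $\delta\in[0,1]$, and

$$
m=n\tau,\qquad \Lambda=\log(e/\delta)\quad(\Lambda=\infty\text{ if }\delta=0).
$$

## 1 Introduction

Conditional value-at-risk (CVaR) scores a predictor by its mean loss on the fraction $\tau$ of the population that it serves worst. In the form given by Rockafellar and Uryasev (2000),

$$
\rho(w)=\inf_{\eta\in\mathbb R}\Big\{\eta+\frac1\tau\,\mathbb E_{Z\sim P}(\ell(w;Z)-\eta)_+\Big\}.
$$

A private learner $\mathcal A$ receives $S\sim P^n$ and returns a point of $W$. The quantity studied here is

$$
\mathfrak R^{\varepsilon,\delta}_{n,\tau}(W,\ell)=\inf_{\mathcal A\ (\varepsilon,\delta)\text{-DP}}\ \sup_P\ \mathbb E\Big[\rho(\mathcal A(S))-\inf_W\rho\Big].
$$

Mansouri (2026) determined this quantity for finite classes under pure DP and for sufficiently small $\delta$. For convex Lipschitz losses and small positive $\delta$, that paper bounds its worst-case value, up to logarithms and an exponentially small residual, by

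$$
R\min\Big\{1,\frac1{\sqrt{n\tau}}+\frac{\sqrt d}{\varepsilon n\tau}\Big\}\ \lesssim\ \mathfrak R\ \lesssim\ (GD+B)\Big(\frac1{\tau\sqrt n}+\frac{\sqrt{d\Lambda}}{\varepsilon n\tau}\Big).\tag{1.1}
$$

The upper bound is vacuous until $n\gg\tau^{-2}$.

**Main message.** Neither side of (1.1) is sharp. The true rate, proved in Theorem 6.2, is

$$
\mathcal R^\star=\min\left\{R,\ \frac{\min\{GD,R\sqrt d\}}{\sqrt m}+\frac{\min\{GD\sqrt{d\Lambda},\,Rd\}}{\varepsilon m}\right\}.\tag{1.2}
$$

It depends on $n$ and $\tau$ only through their product.

**Why the factor $\tau^{-1/2}$ can be removed.** Suppose that replacing one record moves all losses of the learned predictor by at most $\gamma$. The usual stability argument charges $\gamma/\tau$, because the hinge has slope $1/\tau$. But CVaR is an infimum over $\eta$, so the analysis may raise the threshold by $O(\gamma)$. This absorbs the perturbation inside the hinge and costs only $O(\gamma)$ outside it. The argument needs a stable threshold, which the empirical quantile is not. One is constructed by regularizing toward a population quantile. It is used only in the proof, so the learner need not know it.

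### 1.1 Contributions

1. The complete convex rate (1.2) is established. Every regime is attained by a regularized exponential mechanism applied to empirical CVaR.
2. The finite-class rate is extended to all $\delta$ and to unbounded losses of bounded oscillation. The earlier approximate-DP result required, in particular, $\delta\lesssim M^{-1/2}$ for a class of size $M$.
3. The complete strongly convex rate is established. Mansouri (2026) lists this case and unbounded losses as directions for further work.
4. A converse to that paper's tail-sample transfer theorem is proved in every norm.

| Setting | Guarantee | Range of $\delta$ | Theorem |
|---|---|---|---|
| Finite class | $\Theta\big(B\min\{1,\sqrt{\tfrac{\log(2M)}m}+\tfrac{\log(2M)}{(\varepsilon+\delta)m}\}\big)$ | all | 4.3 |
| Convex | $\Theta(\mathcal R^\star)$ | $[0,m^{-2}]$ | 6.2 |
| $\lambda$-strongly convex | $\Theta\big(\tfrac{G^2}\lambda\min\{1,\tfrac1m+\tfrac{d\min\{d,\Lambda\}}{\varepsilon^2m^2}\}\big)$ | $[0,m^{-2}]$ | 7.1 |
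| Convex, any norm | $1/\tau$ times the ordinary sample complexity, up to logarithms | all | 7.2 |

### 1.2 Related work

**CVaR and robust learning.** Soma and Yoshida (2020) analyze stochastic gradient methods for CVaR. Without privacy, Levy et al. (2020) obtain the rate $GD/\sqrt{n\tau}$ for bounded losses up to logarithms, together with a lower bound. Their variance analysis contains the observation behind Lemma 3.1, and their binomial analysis of mini-batch bias is adapted in Section 7.2. Mulumudi et al. (2026) give nonprivate, dimension-dependent bounds under moment conditions.

**Private convex optimization.** Rates for expected loss at the scale $GD$ are due to Bassily et al. (2014, 2019). The exponential mechanism is due to McSherry and Talwar (2007). Its regularized form and its analysis through stability come from Gopi et al. (2022) and Ganesh et al. (2023). Section 7.1 uses the localization method of Feldman et al. (2020). That stability and privacy imply generalization for averages is classical (Bousquet and Elisseeff, 2002; Dwork et al., 2015). The new step is Theorem 3.3, which proves this for CVaR without a factor $1/\tau$.

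**Lower bounds.** Lemma 4.2 is an instance of the private Assouad method (Acharya et al., 2021). Lemma 6.1 combines fingerprinting (Bun et al., 2014, 2017) with the group-privacy amplification of Steinke and Ullman (2016). Ullah et al. (2024) give a population lower bound with the factor $\sqrt{\log(1/\delta)}$ for high-dimensional mean estimation. Confining a hard instance to an event of mass $\tau$ follows Mansouri (2026).

**Nearby privacy-robustness work.** Xu et al. (2026) study private nonconvex distributionally robust optimization. Lowy (2026) treats pure-DP convex optimization under gradient moment bounds. Such bounds do not directly help here, since at low thresholds every gradient of the Rockafellar–Uryasev objective can have size $G/\tau$.

## 2 Preliminaries

### 2.1 Differential privacy

Write $S\sim S'$ if two samples differ in at most one record. An algorithm is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\mathbb P(\mathcal A(S')\in E)+\delta$ for all $S\sim S'$ and all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$.

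**Lemma 2.1 (Standard consequences).**

(a) If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $S,S'$ differ in at most $J$ records, then $\mathbb P(\mathcal A(S)\in E)\le e^{J\varepsilon}\big(\mathbb P(\mathcal A(S')\in E)+\delta/\varepsilon\big)$.

(b) In the same situation, the two output laws are within total variation distance $J(\varepsilon+\delta)$.

(c) Every $(\varepsilon+\delta)$-DP algorithm is $(\varepsilon,\delta)$-DP.

*Proof.* For (a), iterate the definition and use $\sum_{j<J}e^{j\varepsilon}\le e^{J\varepsilon}/\varepsilon$. Let $p,p'$ be the probabilities of an event on neighboring samples. For (b), iterate $p'\ge e^{-\varepsilon}p-\delta\ge p-\varepsilon-\delta$. For (c), $p-\delta\le e^{-\delta}p\le e^\varepsilon p'$. ∎

### 2.2 CVaR

For $x\in\mathbb R^n$ with sorted entries $x_{(1)}\ge\dots\ge x_{(n)}$, put

$$
\widehat\phi(x,\eta)=\eta+\frac1m\sum_i(x_i-\eta)_+,\qquad \widehat\rho(x)=\min_\eta\widehat\phi(x,\eta)=\sum_jc_jx_{(j)},
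$$

where $c_j=m^{-1}\min\{1,(m-j+1)_+\}$. The weights are nonincreasing and sum to one. With $j_0=\lceil m\rceil$, they equal $1/m$ for $j<j_0$ and vanish for $j>j_0$.

### 2.3 Learning objective

Losses are measurable and nonnegative, and $P$ ranges over the distributions under which they are integrable. For $S=(Z_1,\dots,Z_n)$, let $\ell_S(w)=(\ell(w;Z_i))_{i\le n}$ and $\widehat\rho_S(w)=\widehat\rho(\ell_S(w))$. Define

$$
\Delta(w,v)=\sup_z|\ell(w;z)-\ell(v;z)|.
$$

The *oscillation* of the loss is $\sup_{w,v}\Delta(w,v)$. Losses in $[0,B]$ have oscillation at most $B$, but a loss of bounded oscillation may have infinite variance.

CVaR is monotone and convex, and it commutes with adding constants. Hence $\rho$ and $\widehat\rho_S$ are 1-Lipschitz with respect to $\Delta$, and they inherit convexity and strong convexity from the loss. In particular, excess risk never exceeds the oscillation.

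## 3 Sensitivity and generalization for empirical CVaR

In this section the oscillation is at most $R$. Convexity is not assumed.

### 3.1 Sensitivity of CVaR differences

**Lemma 3.1 (Sensitivity of differences).** If $S\sim S'$, then $H=\widehat\rho_S-\widehat\rho_{S'}$ satisfies $|H(w)-H(v)|\le2\Delta(w,v)/m$.

*Proof.* Let $y\in\mathbb R^{n+1}$ list the losses of the $n+1$ records involved. As a function of $y$, $H$ is continuous, and it is linear on each cone where the order of the coordinates is fixed. If the two exchanged records have ranks $i<j$, then on that cone

$$
\pm H=-c_iy_{(i)}+\sum_{i<l<j}(c_{l-1}-c_l)y_{(l)}+c_{j-1}y_{(j)}.
$$

The absolute values of the coefficients sum to $2c_i\le2/m$. Thus $H$ is $(2/m)$-Lipschitz in $\|y\|_\infty$. ∎

Since $H$ varies by at most $2R/m$ over $W$, for any data-independent reference measure,

$$
\text{sampling from the density proportional to }e^{-\beta\widehat\rho_S}\text{ is }(2\beta R/m)\text{-DP}.\tag{3.1}
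$$

### 3.2 A stable threshold

Fix $\eta_0\in\mathbb R$ and $\kappa>0$, and define

$$
t(x)=\operatorname*{argmin}_{\eta\in\mathbb R}\Big\{\widehat\phi(x,\eta)+\frac\kappa2(\eta-\eta_0)^2\Big\}.
$$

The optimality condition is

$$
\frac1m\#\{i:x_i>t(x)\}\ \le\ 1+\kappa(t(x)-\eta_0)\ \le\ \frac1m\#\{i:x_i\ge t(x)\}.\tag{3.2}
$$

In particular, $t$ is bounded.

**Lemma 3.2 (Anchored threshold).** Let $x,y\in\mathbb R^n$ and $r=\|x-y\|_\infty$.

(a) $|t(x)-t(y)|\le r$.

(b) If $x$ and $y$ differ in one coordinate, then $|t(x)-t(y)|\le1/(\kappa m)$.

(c) $\widehat\phi(y,t(y))-\widehat\rho(y)\le\widehat\phi(x,\eta_0)-\widehat\rho(x)+\kappa r^2/2$.

*Proof.* (a) If $t(y)>t(x)+r$, then $y_i\ge t(y)$ implies $x_i>t(x)$. By (3.2), $t(y)\le t(x)$, a contradiction. The other direction is symmetric.

(b) Say $t(y)>t(x)$. Then $\#\{i:y_i\ge t(y)\}\le\#\{i:x_i>t(x)\}+1$, and (3.2) gives $\kappa(t(y)-t(x))\le1/m$.

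(c) Since $\sum_jc_j=1$,

$$
\Gamma(x,\eta):=\widehat\phi(x,\eta)-\widehat\rho(x)=\sum_{j\ge j_0}\Big(\frac1m-c_j\Big)(x_{(j)}-\eta)_++\sum_{j\le j_0}c_j(\eta-x_{(j)})_+ .
$$

All coefficients are nonnegative, and $|x_{(j)}-y_{(j)}|\le r$ for every $j$. Let $\eta$ be the point of $[\eta_0-r,\eta_0+r]$ nearest to $y_{(j_0)}$. There are three cases.

- If $\eta=y_{(j_0)}$, then $\Gamma(y,\eta)=0$.
- If $\eta=\eta_0+r<y_{(j_0)}$, the second sum in $\Gamma(y,\eta)$ vanishes, and $(y_{(j)}-\eta)_+\le(x_{(j)}-\eta_0)_+$.
- If $\eta=\eta_0-r>y_{(j_0)}$, the first sum vanishes, and $(\eta-y_{(j)})_+\le(\eta_0-x_{(j)})_+$.

In each case $\Gamma(y,\eta)\le\Gamma(x,\eta_0)$. Finally, the definition of $t$ gives $\widehat\phi(y,t(y))\le\widehat\phi(y,\eta)+\kappa r^2/2$. ∎

### 3.3 Generalization

Call $\mathcal A$ *$\gamma$-stable* if, for all $S\sim S'$, its outputs can be coupled so that $\Delta(\mathcal A(S),\mathcal A(S'))\le\gamma$ almost surely. For $\widehat w=\mathcal A(S)$ and a fixed $v\in W$, write

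$$
\mathcal E(v)=\mathbb E[\rho(\widehat w)-\rho(v)],\qquad\widehat{\mathcal E}(v)=\mathbb E[\widehat\rho_S(\widehat w)-\widehat\rho_S(v)].
$$

**Theorem 3.3 (CVaR generalization).**

(a) If $\mathcal A$ is $\gamma$-stable, then for every $\kappa>0$,

$$
\mathcal E(v)\le\widehat{\mathcal E}(v)+2\gamma+\frac1{\kappa m}+\frac\kappa2\,\mathbb E\Delta(\widehat w,v)^2 .
$$

For $\kappa=1/(R\sqrt m)$, the last two terms total at most $2R/\sqrt m$.

(b) If $\mathcal A$ is $\varepsilon_0$-DP with $\varepsilon_0\le1$, and $m\ge1$, then $\mathcal E(v)\le\widehat{\mathcal E}(v)+12\varepsilon_0R+2R/\sqrt m$.

*Proof.* Let $\eta_0$ attain the infimum defining $\rho(v)$. It exists because losses are nonnegative, and it satisfies $\mathbb P(\ell(v;Z)>\eta_0)\le\tau$. Put

$$
t_S(w)=t(\ell_S(w)),\qquad g_i(w)=\ell(w;Z_i)-t_S(w).
$$

By Lemma 3.2(a), $|g_i(w)-g_i(w')|\le2\Delta(w,w')$. Since $\mathbb E\widehat\phi(\ell_S(v),\eta_0)=\rho(v)$, Lemma 3.2(c) with $x=\ell_S(v)$ and $y=\ell_S(\widehat w)$ gives

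$$
\mathbb E\Big[t_S(\widehat w)+\frac1m\sum_ig_i(\widehat w)_+\Big]\le\rho(v)+\widehat{\mathcal E}(v)+\frac\kappa2\mathbb E\Delta(\widehat w,v)^2.\tag{3.3}
$$

Let $Z'\sim P$ be independent, let $S^i$ be $S$ with $Z_i$ replaced by $Z'$, and let $\widehat w^i=\mathcal A(S^i)$. For $s\ge0$, bound $\rho(\widehat w)$ using the threshold $t_S(\widehat w)+1/(\kappa m)+s$. By Lemma 3.2(b), this threshold is at least $t_{S^i}(\widehat w)+s$ for every $i$. Averaging over $i$,

$$
\begin{aligned}
\mathbb E\rho(\widehat w)&\le\mathbb Et_S(\widehat w)+\frac1{\kappa m}+s+\frac1m\sum_i\mathbb E\big(\ell(\widehat w;Z')-t_{S^i}(\widehat w)-s\big)_+\\
&=\mathbb Et_S(\widehat w)+\frac1{\kappa m}+s+\frac1m\sum_i\mathbb E\big(g_i(\widehat w^i)-s\big)_+ .
\end{aligned}\tag{3.4}
$$

The equality exchanges $Z_i$ and $Z'$.

(a) Take $s=2\gamma$. Given $(S,Z')$, the coupling yields $(g_i(\widehat w^i)-2\gamma)_+\le g_i(\widehat w)_+$. Now combine (3.4) with (3.3).

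(b) Take $s=0$ and $\kappa=1/(R\sqrt m)$. Given $(S,Z')$, the function $g_i(w)_+-\inf_{w'}g_i(w')_+$ lies between $0$ and $2R\,\mathbf 1\{g_i(w)>0\}$. By privacy, its expectation at $\widehat w^i$ is at most $e^{\varepsilon_0}\le1+2\varepsilon_0$ times its expectation at $\widehat w$. Therefore

$$
\mathbb Eg_i(\widehat w^i)_+\le\mathbb Eg_i(\widehat w)_++4\varepsilon_0R\,\mathbb P(g_i(\widehat w)>0).
$$

By (3.2) and Lemma 3.2(a),

$$
\frac1m\#\{i:g_i(\widehat w)>0\}\le\kappa R+1+\kappa(t_S(v)-\eta_0)\le\kappa R+1+\frac1m\#\{i:\ell(v;Z_i)>\eta_0\}.
$$

The last step is trivial if $t_S(v)\le\eta_0$, and otherwise follows from the right inequality of (3.2). The final expression has expectation at most $3$. Substituting into (3.4) and using (3.3) proves (b). ∎

## 4 Finite-class private CVaR learning for every $\delta$

The first two results of this section are reused for convex losses.

**Proposition 4.1 (Exponential mechanism).** Let the oscillation be at most $R$, and let $h\ge1$. Suppose that, for all $\beta>0$ and all $S$, the mechanism in (3.1) has expected excess empirical CVaR at most $h/\beta$. Then for a suitable $\beta$ it is $\varepsilon$-DP and has expected excess risk at most

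$$
16R\sqrt{\frac hm}+\frac{2Rh}{\varepsilon m}.
$$

*Proof.* Take $\varepsilon_0=\min\{\varepsilon,\sqrt{h/m}\}$ and $\beta=\varepsilon_0m/(2R)$, so that the mechanism is $\varepsilon_0$-DP. If $m<1$, the risk bound is trivial. Otherwise Theorem 3.3(b) bounds the excess by $2Rh/(\varepsilon_0m)+12\varepsilon_0R+2R/\sqrt m$, which is at most the stated quantity. ∎

All lower bounds use one family of losses. For integers $K,b\ge1$, a predictor is $u=(u_1,\dots,u_K)$ with $u_k\in[-1,1]^b$. A record is either $\bot$ or a pair $(k,x)\in[K]\times\{\pm1\}^b$. Set

$$
\ell(u;\bot)=0,\qquad\ell(u;(k,x))=\frac R2\Big(1-\frac{\langle u_k,x\rangle}b\Big)\in[0,R].\tag{4.1}
$$

If $P(Z\ne\bot)\le\tau$, the threshold $0$ is optimal, so $\rho(u)=\tau^{-1}\mathbb E\ell(u;Z)$.

**Lemma 4.2 (Hypercube lower bound).** For (4.1) with $b=1$, every $(\varepsilon,\delta)$-DP learner has, for some $P$, expected excess risk over the best point of $\{\pm1\}^K$ at least

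$$
\frac R{24}\min\Big\{1,\sqrt{\frac Km}+\frac K{(\varepsilon+\delta)m}\Big\}.
$$

*Proof.* Fix $p\le\tau/K$ and $a\in(0,1]$. For $\sigma\in\{\pm1\}^K$, let $P_\sigma$ give mass $p(1+a\sigma_kx)/2$ to $(k,x)$ and the remaining mass to $\bot$. Then

$$
\rho(u)-\rho(\sigma)=\frac{Rpa}{2\tau}\sum_k(1-\sigma_ku_k).
$$

Suppose that flipping one sign of $\sigma$ changes the output law by at most $1/2$ in total variation. For uniform $\sigma$ this gives $\mathbb E\sigma_ku_k\le1/2$, so the average excess is at least $RKpa/(4\tau)$. Two choices meet this condition.

First take $p=\tau/K$ and $a=\frac13\min\{1,\sqrt{K/m}\}$. The KL divergence between the two sample laws is $npa\log\frac{1+a}{1-a}\le3npa^2\le1/3$, so Pinsker's inequality applies. The excess is at least $\frac R{12}\min\{1,\sqrt{K/m}\}$.

Next take $a=1$ and $p=\min\{\tau/K,1/(2(\varepsilon+\delta)n)\}$. The two samples can be coupled to differ in $np$ records on average, so Lemma 2.1(b) applies. The excess is at least $\frac R8\min\{1,K/((\varepsilon+\delta)m)\}$.

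The larger of the two bounds proves the claim. ∎

**Theorem 4.3 (Complete finite-class rate for every $\delta$).** For $M\ge2$, the worst-case minimax excess risk over classes of size $M$ and oscillation at most $B$ is

$$
\Theta\left(B\min\left\{1,\sqrt{\frac{\log(2M)}{n\tau}}+\frac{\log(2M)}{(\varepsilon+\delta)n\tau}\right\}\right).
$$

The lower bound holds for losses in $[0,B]$.

*Proof.* With counting measure as reference, the output law $\pi$ satisfies $\beta(\widehat\rho_S(w)-\min\widehat\rho_S)\le-\log\pi(w)$. Its entropy is at most $\log M$, so Proposition 4.1 applies with $h=\log(2M)$. Use it at privacy level $\min\{1,\varepsilon+\delta\}$, and apply Lemma 2.1(c).

For the lower bound, apply Lemma 4.2 with $R=B$ and $K=\lfloor\log_2M\rfloor$ to the class $\{\pm1\}^K$, padded with duplicates to size $M$. ∎

## 5 Convex private CVaR learning

**Assumption 5.1 (Convex Lipschitz losses).** The set $W\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most $D$. Each $\ell(\cdot;z)$ is convex and $G$-Lipschitz, and the oscillation is at most $B$.

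The oscillation is then at most $R=\min\{B,GD\}$. Densities below are taken with respect to Lebesgue measure on the affine hull of $W$.

### 5.1 Imported facts on log-concave measures

**Theorem 5.2 (Log-concave interface).** Let $U,U'$ be continuous and $\alpha$-strongly convex on $W$, with $U-U'$ $L$-Lipschitz. Let $\pi\propto e^{-U}$ and $\pi'\propto e^{-U'}$.

(a) (Gopi et al., 2022, Theorem 2.1 and equation (9).) With $s=L/\sqrt\alpha$ and $\Phi$ the standard normal distribution function, $\pi(E)\le e^\varepsilon\pi'(E)+\Phi(s/2-\varepsilon/s)$ for every event $E$.

(b) (Khudiakova et al., 2024, Proposition 1.1 and Theorem 2.5.) The laws $\pi$ and $\pi'$ can be coupled within Euclidean distance $L/\alpha$ almost surely.

The following bound, which goes back to Kalai and Vempala (2006), is also used. If $F$ is continuous and convex on $W$, and $w$ has density proportional to $e^{-\beta F}$, then

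$$
\mathbb EF(w)-\min F\le d/\beta.\tag{5.1}
$$

To verify it, translate so that $\min F=F(0)=0$, and let $Q(\beta)=\int_We^{-\beta F}$. For $r\in(0,1]$, restricting the integral to $rW$ and using $F(rw)\le rF(w)$ gives $Q(\beta/r)\ge r^dQ(\beta)$. So $\beta^dQ(\beta)$ is nondecreasing, and $\mathbb EF=-Q'/Q\le d/\beta$.

### 5.2 Upper bound

Fix $w_0\in W$ and sample $\widehat w$ from

$$
\pi_S(w)\propto\exp\Big(-\beta\Big[\widehat\rho_S(w)+\frac\mu2\|w-w_0\|^2\Big]\Big),\qquad w\in W.\tag{5.2}
$$

**Theorem 5.3 (Private convex upper bound).** Under Assumption 5.1, suitable choices of $\beta$ and $\mu$ give each of the following guarantees on expected excess risk:

(a) at most $16R\sqrt{d/m}+2Rd/(\varepsilon m)$, with $\varepsilon$-DP;

(b) at most $7GD/\sqrt m+2Rd/(\varepsilon m)$, with $\varepsilon$-DP;

(c) at most $11GD\big(1/\sqrt m+\sqrt{d\Lambda}/(\varepsilon m)\big)$, with $(\varepsilon,\delta)$-DP, for $\delta>0$.

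Consequently $\mathfrak R^{\varepsilon,\delta}_{n,\tau}(W,\ell)\le16\,\mathcal R^\star$ for every $\delta\in[0,1]$.

*Proof.* For (a), take $\mu=0$ and use (5.1) in Proposition 4.1.

Now let $\mu>0$. The potentials in (5.2) are $\beta\mu$-strongly convex. By Lemma 3.1, their difference on neighboring samples is $(2\beta G/m)$-Lipschitz. Theorem 5.2(b) therefore shows that the mechanism is $\gamma$-stable with $\gamma=2G^2/(\mu m)$. By (5.1) and Theorem 3.3(a), for every $v\in W$,

$$
\mathcal E(v)\le\frac d\beta+\frac{\mu D^2}2+\frac{4G^2}{\mu m}+\frac{2R}{\sqrt m}.\tag{5.3}
$$

For (b), take $\beta=\varepsilon m/(2R)$ and $\mu=G/(D\sqrt m)$. Privacy follows from (3.1), with the regularizer absorbed into the reference measure.

For (c), put $a=1/\sqrt m+\sqrt{d\Lambda}/(\varepsilon m)$, and take

$$
\mu=\frac{Ga}D,\qquad\beta=\frac{\mu\varepsilon^2m^2}{8G^2\Lambda}.
$$

Theorem 5.2(a) applies with $s=\varepsilon/\sqrt{2\Lambda}$, and

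$$
\Phi(s/2-\varepsilon/s)\le e^{-(\varepsilon/s-s/2)^2/2}\le e^{\varepsilon/2-\Lambda}\le\delta.
$$

The first and third terms of (5.3) total at most $8G^2a^2/\mu=8GDa$. The other two total at most $3GDa$.

For the final claim, the bound $R$ is trivial. If $R\sqrt d\le GD$, then also $Rd\le GD\sqrt{d\Lambda}$, and (a) suffices. Otherwise use the better of (b) and (c). ∎

## 6 Minimax lower bounds and the complete convex rate

### 6.1 Fingerprinting in many blocks

When $B\ll GD$, the Lipschitz constraint leaves room for many independent problems, each of which uses the full loss range. The next lemma treats them simultaneously and works directly with population risk.

**Lemma 6.1 (Block fingerprinting).** Suppose $m\ge5000$, $\varepsilon m\ge1$, $\delta\le m^{-2}$, and $b\ge36^2$. For (4.1), every $(\varepsilon,\delta)$-DP learner has, for some $P$, expected excess risk at least

$$
cR\min\Big\{1,\frac{K\sqrt{b\min\{b,\Lambda\}}}{\varepsilon m}\Big\}.
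$$

*Proof.* Set

$$
s=\min\Big\{\frac b{36^2},\frac\Lambda4\Big\},\qquad N=\min\Big\{\Big\lfloor\frac{\sqrt{b/s}}{36}\Big\rfloor,\lceil\varepsilon m\rceil\Big\},\qquad p=\min\Big\{\frac\tau{KN},\frac s{2\varepsilon n}\Big\}.
$$

Then $s\ge1$ and $N\ge1$. Since $N/\varepsilon\le2m$ and $e^s\delta\le e^{1/4}\delta^{3/4}$,

$$
Ne^s\delta/\varepsilon\le2e^{1/4}/\sqrt m\le1/24.\tag{6.1}
$$

*The random distribution.* Independently for each $k\in[K]$, draw $\theta_k$ uniformly from $[-1,1]^b$. Given $\theta_k$, draw $X_{k1},\dots,X_{kN}\in\{\pm1\}^b$ independently, with independent coordinates and mean $\theta_k$. Let $P$ place mass $p$ on each $(k,X_{kj})$, counted with multiplicity, and the remaining mass on $\bot$.

Generate $S\sim P^n$ from $n$ labels in $([K]\times[N])\cup\{\bot\}$, drawn independently of $(\theta,X)$. Let $u=\mathcal A(S)$ and $T_k=\sum_jX_{kj}$. The excess risk of $u$ is

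$$
\frac{Rp}{2\tau b}\sum_k\big(\|T_k\|_1-\langle u_k,T_k\rangle\big).\tag{6.2}
$$

*Privacy bounds each correlation.* Let $Y_{kj}=\langle u_k,X_{kj}-\theta_k\rangle$, so that $Y_{kj}\le2b$. Let $J\sim\operatorname{Bin}(n,p)$ count the labels equal to $(k,j)$. Form $S'$ by replacing those records with $\bot$, and let $u'=\mathcal A(S')$.

Given the labels, $\theta$, and $u'$, the vector $X_{kj}$ still has independent coordinates and mean $\theta_k$. By Hoeffding's inequality, $\langle u'_k,X_{kj}-\theta_k\rangle>y$ has conditional probability at most $e^{-y^2/(2b)}$ for $y\ge0$.

Apply Lemma 2.1(a) conditionally on the labels and $(\theta,X)$. Then average over $(\theta,X)$, and finally over the labels. Since $\mathbb Ee^{J\varepsilon}\le e^{2np\varepsilon}\le e^s$,

$$
\mathbb P(Y_{kj}>y)\le\min\{1,e^{s-y^2/(2b)}\}+e^s\delta/\varepsilon.
$$

Integrating over $y\in[0,2b]$, and using the choice of $N$ together with (6.1),

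$$
\mathbb EY_{kj}\le\sqrt{2bs}+\sqrt{\pi b/2}+2be^s\delta/\varepsilon\le3\sqrt{bs}+\frac b{12N}\le\frac b{6N}.
$$

*Small correlations force error.* The uniform prior has posterior mean $\mathbb E[\theta_k\mid X]=T_k/(N+2)$, and $u$ is independent of $\theta$ given $X$. Hence

$$
\frac b6\ge\sum_j\mathbb EY_{kj}=\mathbb E\langle u_k,T_k-N\theta_k\rangle=\frac2{N+2}\,\mathbb E\langle u_k,T_k\rangle.
$$

Thus $\mathbb E\langle u_k,T_k\rangle\le(N+2)b/12\le Nb/4$. By Jensen's inequality, $\mathbb E\|T_k\|_1\ge N\,\mathbb E\|\theta_k\|_1=Nb/2$. The expectation of (6.2) is therefore at least

$$
\frac{RKNp}{8\tau}=\frac R8\min\Big\{1,\frac{KNs}{2\varepsilon m}\Big\}.
$$

If $N=\lceil\varepsilon m\rceil$, this is at least $R/16$. Otherwise $Ns\ge\sqrt{bs}/72$, and $s\asymp\min\{b,\Lambda\}$. In both cases some realization of $P$ satisfies the claim. ∎

### 6.2 The complete rate and the phase transition

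**Theorem 6.2 (Complete convex private CVaR minimax rate).** For all $n,d\ge1$, $G,D,B>0$, $\tau,\varepsilon\in(0,1]$, and $0\le\delta\le\min\{1,(n\tau)^{-2}\}$, with $R=\min\{B,GD\}$,

$$
\sup_{(W,\ell)}\mathfrak R^{\varepsilon,\delta}_{n,\tau}(W,\ell)=\Theta\left(\min\left\{R,\ \frac{\min\{GD,R\sqrt d\}}{\sqrt{n\tau}}+\frac{\min\{GD\sqrt{d\log(e/\delta)},\,Rd\}}{\varepsilon n\tau}\right\}\right),
$$

where the supremum is over Assumption 5.1. The lower bound holds for affine losses with values in $[0,B]$ on a cube centered at the origin.

*Proof.* The upper bound is Theorem 5.3. For the lower bound, let $K=\lfloor\min\{d,(GD/R)^2\}\rfloor\ge1$. For any integer $b\le d/K$, rescale (4.1) by $w=Du/(2\sqrt{Kb})$. The domain becomes a cube of diameter $D$ in $\mathbb R^{Kb}\subset\mathbb R^d$, and the Lipschitz constant becomes $R\sqrt K/D\le G$. So both $b=1$ and $b=b_\star:=\lfloor d/K\rfloor$ give admissible instances. Moreover,

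$$
R\sqrt K\asymp\min\{GD,R\sqrt d\},\qquad RK\sqrt{b_\star\min\{b_\star,\Lambda\}}\asymp\min\{GD\sqrt{d\Lambda},Rd\}.
$$

Lemma 4.2 supplies the statistical term, capped at $R$.

For the privacy term, note that $\delta m\le1$. If $m<5000$ or $\varepsilon m<1$, Lemma 4.2 already gives the bound $cR$. Otherwise $\delta\le\varepsilon$. In that case Lemma 4.2 gives the capped privacy term when $b_\star<36^2$, and Lemma 6.1 gives it when $b_\star\ge36^2$.

The larger of the two capped terms is at least $\mathcal R^\star/2$. ∎

**Corollary 6.3 (Exact phase transition).** In the setting of Theorem 6.2, the minimax excess risk is $o(R)$ if and only if

$$
n\tau\gg\min\{d,(GD/R)^2\}\qquad\text{and}\qquad\varepsilon n\tau\gg\min\{d,(GD/R)\sqrt{d\Lambda}\}.
$$

*Proof.* Divide the rate by $R$. ∎

## 7 Extensions to strong convexity and to arbitrary norms

### 7.1 Strongly convex losses

**Theorem 7.1 (Complete strongly convex rate).** Let $\delta\le m^{-2}$ and $q=d\min\{d,\Lambda\}$. Over $G$-Lipschitz, $\lambda$-strongly convex losses on compact convex subsets of $\mathbb R^d$, the worst-case minimax excess risk is

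$$
\Theta\left(\frac{G^2}\lambda\min\Big\{1,\frac1{n\tau}+\frac q{(\varepsilon n\tau)^2}\Big\}\right).
$$

*Proof.* *Upper bound.* Let $w^\star$ minimize $\rho$. Then

$$
\frac\lambda2\|w-w^\star\|^2\le\rho(w)-\rho(w^\star)\le G\|w-w^\star\|.
$$

So every point has excess at most $2G^2/\lambda$, and one may assume $m\ge2$.

A vector statistic of Euclidean sensitivity $\sigma$ can be released with $(\varepsilon,\delta)$-DP by adding noise $\zeta$ with $\mathbb E\|\zeta\|^2\lesssim q\sigma^2/\varepsilon^2$. Use Gaussian noise if $\Lambda\le d$. Otherwise use the density proportional to $e^{-\varepsilon\|\zeta\|/\sigma}$.

Let $I=\lfloor\log_2n\rfloor$. Take disjoint batches $S_1,\dots,S_I$ of sizes $n_i=\lfloor n2^{-i}\rfloor$, and put $m_i=n_i\tau$ and $\lambda_i=8^{i-1}\lambda$. Define

$$
v_1=\operatorname*{argmin}_W\widehat\rho_{S_1},\qquad v_i=\operatorname*{argmin}_{w\in W}\Big\{\widehat\rho_{S_i}(w)+\frac{\lambda_i}2\|w-w_{i-1}\|^2\Big\}\quad(i\ge2),
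$$

where $w_i$ is the projection of $v_i+\zeta_i$ onto $W$. Output $w_I$.

Given $w_{i-1}$, Lemma 3.1 and strong convexity show that $v_i$ has sensitivity $2G/(\lambda_im_i)$. Calibrate $\zeta_i$ to this value. Each record enters at most one stage, so the algorithm is $(\varepsilon,\delta)$-DP. Also, $v_i$ is $2G^2/(\lambda_im_i)$-stable.

Theorem 3.3(a) with $\kappa=\lambda/(2G^2)$ gives

$$
\mathbb E[\rho(v_1)-\rho(w^\star)]\le\frac{6G^2}{\lambda m_1}+\frac\lambda4\mathbb E\|v_1-w^\star\|^2 .
$$

The last term is at most half the left side, so the left side is at most $12G^2/(\lambda m_1)$.

For $i\ge2$, optimality of $v_i$ and strong convexity give

$$
\widehat\rho_{S_i}(v_i)-\widehat\rho_{S_i}(v_{i-1})\le\frac{\lambda_i}2\|\zeta_{i-1}\|^2-\frac{\lambda_i}2\|v_i-v_{i-1}\|^2 .
$$

Condition on the earlier stages, and apply Theorem 3.3(a) with $v=v_{i-1}$ and $\kappa=\lambda_i/G^2$. The terms in $\|v_i-v_{i-1}\|^2$ cancel, leaving

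$$
\mathbb E[\rho(v_i)-\rho(v_{i-1})]\le\frac{\lambda_i}2\mathbb E\|\zeta_{i-1}\|^2+\frac{5G^2}{\lambda_im_i}\lesssim2^{-i}\frac{G^2}\lambda\Big(\frac1m+\frac q{\varepsilon^2m^2}\Big).
$$

Finally, since $4^{-I}\le4/\sqrt m$,

$$
\mathbb E[\rho(w_I)-\rho(v_I)]\le G\,\mathbb E\|\zeta_I\|\lesssim4^{-I}\frac{G^2\sqrt q}{\lambda\varepsilon m}\lesssim\frac{G^2}\lambda\Big(\frac1m+\frac q{\varepsilon^2m^2}\Big).
$$

Summing proves the upper bound.

*Lower bound.* Put $a=\min\{1,1/\sqrt m+\sqrt q/(\varepsilon m)\}$. Apply Theorem 6.2 with Lipschitz constant $G/2$ and $B=GD/2$. It gives excess at least $c_0GDa$ on a centered cube of any diameter $D$, for a universal $c_0\le1$.

Take $D=c_0Ga/\lambda$ and add $\frac\lambda2\|w\|^2$ to every loss. The new losses are $G$-Lipschitz and $\lambda$-strongly convex, and excess risks change by at most $\lambda D^2/8$. An excess of at least $\frac78c_0^2G^2a^2/\lambda$ remains. ∎

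### 7.2 Reverse tail-sample transfer

Let $W$ be a compact convex set of diameter $D$ in any finite-dimensional normed space, and let $0<B\le GD$. Let $\mathcal C$ be the set of convex $G$-Lipschitz functions $W\to[0,B]$, and identify each record with its loss in $\mathcal C$.

Write $N_\tau(\alpha)$ for the least $n$ at which some $(\varepsilon,\delta)$-DP learner has expected excess CVaR at most $\alpha$ under every distribution on $\mathcal C$. Thus $N_1$ is the sample complexity of ordinary private stochastic convex optimization on $W$.

**Theorem 7.2 (Equivalence in every norm).** For all $\delta\in[0,1]$ and $0<\alpha\le cB$,

$$
\frac{c\,N_1(2\alpha)}\tau\ \le\ N_\tau(\alpha)\ \le\ \frac{C\log^4(B/\alpha)\,N_1(\alpha/C)}\tau .
$$

The left inequality is essentially that of Mansouri (2026), and the right one is its converse. The reduction averages the largest losses in a block, as in Kawaguchi and Lu (2020), and searches over the dual variable, as in Hashimoto et al. (2018). Keeping one threshold for all blocks makes the bias exponentially small in the expected number of tail records per block.

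*Proof.* A norming functional for a diameter of $W$ gives a $(2/D)$-Lipschitz affine map from $W$ onto $[-1,1]$. Hence $\mathcal C$ contains the family (4.1) with $K=b=1$ and $R=B$. Lemma 4.2 gives, for every $\tau$,

$$
\tau N_\tau(\alpha)\gtrsim\frac{B^2}{\alpha^2}+\frac B{(\varepsilon+\delta)\alpha}.\tag{7.1}
$$

By Mansouri (2026, Theorem 6.3), the ordinary private minimax risk with $\lceil4n\tau\rceil$ records exceeds the private CVaR minimax risk with $n$ records by at most $Be^{-cn\tau}$. At $n=N_\tau(\alpha)$, (7.1) makes this residual smaller than $\alpha$ and gives $\lceil4n\tau\rceil\le5n\tau$. This proves the left inequality.

For the right inequality, put $L=\lceil\log(B/\alpha)\rceil$. It suffices to show that $N_\tau(22\alpha)\lesssim L^4N_1(\alpha)/\tau$.

*Block losses.* Let $\nu=\lceil L/\tau\rceil$ and $J=\min\{\nu,\lceil3\nu\tau\rceil\}$, so that $J\le4\nu\tau$. For a block of records $\ell_1,\dots,\ell_\nu$ and $\eta\in[0,B]$, define

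$$
f_\eta(w)=\max_{A\subset[\nu],\,|A|=J}\frac1J\sum_{i\in A}(\ell_i(w)-\eta)_+,\qquad F(w,\eta)=\eta+\frac J{\nu\tau}\mathbb Ef_\eta(w).
$$

Then $f_\eta\in\mathcal C$, and $F$ is jointly convex. Let $p_w(y)=\mathbb P(\ell_1(w)>y)$ and $g(p)=\mathbb E\min\{J,\operatorname{Bin}(\nu,p)\}/(\nu\tau)$. Integrating over level sets gives $F(w,\eta)=\eta+\int_\eta^Bg(p_w(y))\,dy$. The integrand is nonincreasing, so

$$
\min_\eta F(w,\eta)=\int_0^B\min\{1,g(p_w(y))\}\,dy .
$$

In the same way, $\rho(w)=\int_0^B\min\{1,p_w(y)/\tau\}\,dy$.

For $p\le\tau$, the difference $p/\tau-g(p)=\mathbb E(\operatorname{Bin}(\nu,p)-J)_+/(\nu\tau)$ is nonnegative. It vanishes if $J=\nu$. Otherwise it is at most $\mathbb Ee^{\operatorname{Bin}(\nu,p)-J}\le e^{(e-4)\nu\tau}\le\alpha/B$. Monotonicity of $g$ handles $p>\tau$. Therefore

$$
\rho(w)-\alpha\le\min_\eta F(w,\eta)\le\rho(w).\tag{7.2}
$$

The function $V(\eta)=\min_wF(w,\eta)$ is convex, and it is 3-Lipschitz because $0\le g\le4$.

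*One query.* Given $\eta$, run the ordinary learner $O(L)$ times, each time on the losses $f_\eta$ of $N_1(\alpha)$ fresh blocks. By Markov's inequality, each output satisfies $F(w,\eta)\le V(\eta)+8\alpha$ with probability at least $1/2$.

Estimate $F(w,\eta)$ for each output to within $\alpha$ by a Laplace-noised mean at privacy level $\min\{1,\varepsilon+\delta\}$. By Hoeffding's inequality, the Laplace tail bound, and (7.1) at $\tau=1$, it suffices to use $O(LN_1(\alpha))$ fresh blocks per output. Keep the output $w_\eta$ with the least estimate $\widehat V(\eta)$. With suitable constants, with probability at least $1-e^{-3L}$,

$$
V(\eta)-\alpha\le F(w_\eta,\eta)-\alpha\le\widehat V(\eta)\le V(\eta)+9\alpha.\tag{7.3}
$$

*Search.* Start from $[0,B]$. Query the two trisection points $\eta_1<\eta_2$, and discard the outer third adjacent to the point with the larger estimate. Stop after $O(L)$ rounds, when the interval has length at most $\alpha$. Return the $w_\eta$ with the least estimate among all queries.

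Assume that (7.3) holds at every query, and fix a minimizer $\eta^\star$ of $V$. If $\eta^\star$ is never discarded, a queried point lies within $\alpha$ of it. If it is discarded, say with $\eta^\star>\eta_2$, then $V(\eta_2)\ge V(\eta_1)-10\alpha$. Convexity and $\eta^\star-\eta_2\le\eta_2-\eta_1$ then give $V(\eta^\star)\ge V(\eta_2)-10\alpha$.

In either case some query has $V(\eta)\le V(\eta^\star)+10\alpha$. By (7.3), the returned pair has $F\le V(\eta^\star)+20\alpha$. By (7.2), its excess CVaR is at most $21\alpha$. Failed queries add at most $O(L)e^{-3L}B\le\alpha$ in expectation.

Each record belongs to one block, and each block enters one $(\varepsilon,\delta)$-DP call, so the procedure is $(\varepsilon,\delta)$-DP. It uses $O(L^3N_1(\alpha))$ blocks of $O(L/\tau)$ records. ∎

## 8 Discussion

The rate (1.2) has three regimes.

- For $B\ge GD$, the range of the loss plays no role. The minimax rate is attained even if the losses have only a first moment, although the value of the CVaR cannot then be estimated uniformly.
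- For $B\le GD/\sqrt d$, the rate is the finite-class rate with $d$ in place of $\log M$. Approximate DP with $\delta\le m^{-2}$ gives no advantage over pure DP.
- In between, the hard instance is a product of about $(GD/B)^2$ smaller problems. The privacy threshold of Corollary 6.3 rises from $\min\{d,\sqrt{d\Lambda}\}$ to $d$ as $B$ decreases.

Several questions remain open. The convex upper bound holds for every $\delta$, but it is matched here only for $\delta\le(n\tau)^{-2}$. The logarithmic factor in Theorem 7.2 is not claimed to be necessary. The guarantees assume exact sampling and exact minimization, and running time is not analyzed.

## 9 Conclusion

The tail sample size $n\tau$ was known to limit private CVaR learning. The results above show that it is also sufficient. This holds up to constants for finite, convex, and strongly convex classes, and up to logarithms for convex classes in any norm.
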